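# Depth of Conditional Normalizing Flows: Context Dimension, Topological Obstructions, and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional normalizing flows are invertible networks on $\mathbb R^d$ whose layers also read a context in $\mathbb R^p$. Existing universality theorems for these models let the number of layers depend on the target map. We determine the worst-case depth up to an absolute constant. For every $d\ge3$, $\Theta(1+p/d)$ affine coupling layers are necessary and sufficient to approximate all smooth families of orientation-preserving diffeomorphisms uniformly on compact sets, without padding. For $d=2$, no finite depth suffices. The lower bound holds at unlimited width and constant error. It applies equally to autoregressive, spline, residual, and convex potential layers, and it already holds for a chain of rotations.

## 1 Introduction

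Conditional normalizing flows are invertible networks with a side input, the *context*. They are used when the transformation of interest varies with an observation, as in guided generation [1]. A map $f_c$ of $\mathbb R^d$, indexed by $c\in\mathbb R^p$, is modeled as a composition
$$f_c\approx T^m_c\circ\cdots\circ T^1_c .$$
Every layer can read $c$, and no layer can overwrite it.

When only the law of the output matters, very few layers are needed [12]. In feature extraction and surrogate modeling, however, the map itself is the object to be learned. Teshima et al. [19] proved that coupling flows are universal for diffeomorphisms, and Lyu et al. [15] treated diffeomorphisms that depend on a context. Both arguments cut the target into many pieces close to the identity, so the depth depends on the target. How many layers are actually required was left open in [10, 19]. The estimate in [15] involves a target-dependent quantity that its authors describe as difficult to evaluate.

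Since each layer may compute an arbitrary function of $c$, one might expect the context to cost width only. We show that it also costs depth, and we determine how much.

**Contributions.** We give an explicit family of rotations that no flow with fewer than $\lfloor p/(d-1)\rfloor$ layers approximates better than the zero map does. We then prove that $C(1+p/d)$ affine coupling layers approximate every smooth orientation-preserving family when $d\ge3$. The constant $C$ does not depend on the dimensions, the target, or the accuracy. Together, these results give an unbounded depth separation between flows that may overwrite the context and flows that may only read it.

## 2 Conditional Flows

**Coupling layers.** Given a nonempty proper subset $I\subset[d]$, called the mask, an *affine coupling layer* [6] keeps $x_{I^c}$ and applies
$$x_I\mapsto x_I\odot\exp s(x_{I^c},c)+t(x_{I^c},c).$$
The conditioners $s,t$ are arbitrary continuous functions. Any class of networks that is dense on compact sets gives the same results. Maps with a context are always composed and inverted at fixed context. Smooth means $C^\infty$, and $C$ denotes an absolute constant whose value may change.

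**Definition 2.1.** A *family* on $\mathbb R^n$ with $N$ parameters is a smooth map $(x,o)\mapsto h_o(x)$ on $\mathbb R^n\times\mathbb R^N$ such that each $h_o$ is an orientation-preserving diffeomorphism of $\mathbb R^n$. Let $\mathcal A_m$ be the closure, under locally uniform convergence in $(x,c)$, of the compositions of at most $m$ affine coupling layers. The *universal depth* $D(d,p)$ is the least $m$ for which $\mathcal A_m$ contains every family on $\mathbb R^d$ with $p$ parameters.

Composition is continuous for this convergence, so $\mathcal A_m\circ\mathcal A_{m'}\subset\mathcal A_{m+m'}$.

**Non-reversing layers.** Our lower bounds concern a much larger model.

**Definition 2.2.** A continuous map $(x,c)\mapsto T_c(x)$ is *non-reversing* if, for $x\ne x'$, the vector $T_c(x)-T_c(x')$ is never a nonpositive multiple of $x-x'$. A *flow of depth $m$* is a map
$$F_c=W_m\circ T^m_c\circ\cdots\circ W_1\circ T^1_c\circ W_0,$$
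where the $T^i$ are non-reversing and the $W_i$ are invertible affine maps independent of $c$.

A strictly increasing triangular map, in any variable order, is non-reversing: at the first coordinate where $x$ and $x'$ differ, it keeps the sign of the difference. This covers autoregressive layers and affine and spline couplings. Maps with $\langle T_c(x)-T_c(x'),x-x'\rangle>0$ are also non-reversing. This covers contractive residual blocks and gradients of strictly convex potentials.

### 2.1 Lower bounds

Let $e=e_d$ and $k=\lfloor p/(d-1)\rfloor$. Read the first $k(d-1)$ coordinates of $c$ as vectors $a_1,\dots,a_k\in e^\perp$, and set
$$f_c(x)=R(a_k)\cdots R(a_1)\,x,\qquad R(a)=\exp\big(\pi(ae^\top-ea^\top)\big).\tag{1}$$
For $d=3$, this is the orientation of the end of an arm with $k$ joints.

**Theorem 2.3.** *Let $d\ge3$. Suppose a flow $F$ of depth $m$ satisfies $|F_c(x)-f_c(x)|<1$ for $x=\pm e$ and all $c$ with $\max_i|a_i|\le1$. Then $m\ge\lfloor p/(d-1)\rfloor$.*

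*Proof.* Assume $k\ge1$ and set the unused context coordinates to zero.

*The flow gives short paths.* Let $v_i(c)$ be the difference between the images of $e$ and $-e$ after $i$ layers, multiplied by the linear parts of all remaining $W_j$. Then $v_0$ does not depend on $c$, and $v_m=F_c(e)-F_c(-e)$. Put $v_{m+1}=2f_c(e)$. No segment $[v_{i-1},v_i]$ contains $0$. For $i\le m$ this is Definition 2.2, and for $i=m+1$ it follows from the error bound.

Project this polygon radially to the sphere $S^{d-1}$. We obtain a path $\beta_c$ from $e'=v_0/|v_0|$ to $f_c(e)$, continuous in $c$, made of $m+1$ arcs shorter than $\pi$. By compactness, there is $\eta>0$ with
$$\operatorname{length}(\beta_c)\le(m+1)\pi-\eta.\tag{2}$$

*The target gives long paths.* Let $\mathcal C=(S^{d-2})^k$ be the set of contexts with all $|a_i|=1$. For $c\in\mathcal C$ and $s=i-1+\theta$ with $\theta\in[0,1]$, put $c(s)=(a_1,\dots,a_{i-1},\theta a_i,0,\dots,0)$. Then
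$$\gamma_c(s):=f_{c(s)}(e)=(-1)^{i-1}\big(\cos(\pi\theta)\,e+\sin(\pi\theta)\,a_i\big).\tag{3}$$
Thus $\gamma_c$ consists of $k$ half great circles between $e$ and $-e$. Following $\beta_{c(s)}$ and then $\gamma_c|_{[s,k]}$ gives a homotopy from the concatenation $\beta_0*\gamma_c$ to $\beta_c$. It fixes the endpoints and is continuous in $c\in\mathcal C$.

Pick a unit vector $z\notin\{\pm e,\pm e'\}$. Since $S^{d-1}$ is simply connected, we may deform $\beta_0$ to a path $\beta'$ that avoids $\pm z$.

*A homotopy invariant.* Let $(\alpha_c)_{c\in\mathcal C}$ be a continuous family of paths on $[0,1]$ from $e'$ to $(-1)^ke$. Consider
$$\mathcal C\times\{0\le t_1\le\dots\le t_k\le1\}\to(S^{d-1})^k,\qquad(c,t)\mapsto(\alpha_c(t_1),\dots,\alpha_c(t_k)).$$
Both sides have dimension $k(d-1)$. On the boundary we have $t_1=0$, $t_k=1$, or some $t_i=t_{i+1}$. Hence the image of the boundary misses $\mathbf z=(z,-z,\dots,(-1)^{k-1}z)$. The mod 2 degree at $\mathbf z$ is therefore defined, and it is invariant under homotopies with fixed endpoints.

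Take $\alpha_c=\beta'*\gamma_c$. Each half circle in (3) contains at most one of $\pm z$. In a preimage of $\mathbf z$, the time $t_i$ must therefore lie in the $i$th half circle, at a position $\theta_i$ with $\cos(\pi\theta_i)e+\sin(\pi\theta_i)a_i=z$. These equations have exactly one solution. Near it the map is a homeomorphism, since $(\theta_i,a_i)$ are polar coordinates. So the degree is $1$.

It follows that some $\beta_c$ visits $z,-z,\dots,(-1)^{k-1}z$ in this order before ending at $(-1)^ke$. Its length is at least $k\pi-\operatorname{dist}(z,e)$. Letting $z\to e$ and using (2) gives $m+1>k$. ∎

In the plane there is an obstruction even without a context.

**Theorem 2.4.** *Let $N\in\mathbb N$ and $f(x)=\exp(2\pi\mathrm iN|x|^2)\,x$ on $\mathbb C=\mathbb R^2$. A flow with error less than $1$ on the disc of radius $\sqrt2$ has depth at least $N$. Hence $D(2,p)=\infty$ for all $p$.*

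*Proof.* Define $v_0,\dots,v_{m+1}$ as above for the inputs $\pm r$, with $1\le r\le\sqrt2$. The angle between $v_{i-1}$ and $v_i$ stays in $(-\pi,\pi)$. Their net rotations as $r$ increases thus differ by less than $2\pi$. The vector $v_0$ does not rotate, and $v_{m+1}$ makes $N$ turns, so $m+1>N$. ∎

## 3 Optimal Depth

Our main result shows that the chain (1) is a worst case, up to a constant.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $d\ge3$ and $p\ge0$,*
$$\max\Big\{1,\Big\lfloor\frac p{d-1}\Big\rfloor\Big\}\le D(d,p)\le C\Big(1+\frac pd\Big).$$

**Remark 3.2.** The map $(x,c)\mapsto(f_c(x),c)$ is itself a diffeomorphism of $\mathbb R^{d+p}$. By Theorem 3.1, it can be approximated by $C$ coupling layers that are allowed to modify $c$ along the way. For the chain (1), requiring every layer to leave $c$ intact forces at least $\lfloor p/(d-1)\rfloor$ layers.

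We now state the ingredients of the upper bound. Their proofs are in the Supplement.

### 3.1 Compressing the context

A family with many parameters is approximately a product of families with few parameters.

**Lemma 3.3.** *Let $h$ be a family on $\mathbb R^n$ with $N$ parameters, and let $1\le q\le N$. For some $r\le1+2N/q$, the family $h$ is a locally uniform limit of maps*
$$\Big[\prod_{j=1}^r g^j_{w_j(o)}\circ\tau^{-\chi_j(o)}\circ\big(g^j_{w_j(o)}\big)^{-1}\Big]\circ\tau^1.\tag{4}$$
*Here each $g^j$ is a family with $q$ parameters, $\tau^s(x)=x+sLe_n$ for some $L>0$, and $\chi_j$ is continuous. Moreover $w_j(o)=[\,I_q\ \ \Lambda_j\,]\rho_j(o)$, where $\Lambda_j$ is a matrix and $\rho_j$ applies an increasing diffeomorphism of $\mathbb R$ to every coordinate.*

**Proposition 3.4.** *For $d\ge3$, $p\ge0$, and $q\ge1$,*
$$D(d,p)\le1+(1+2p/q)\big(2D(d,q)+1\big),$$
$$D(d,p)\le1+(p+1)\big(2^{d+1}D(d,0)+1\big).$$

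### 3.2 Block maps

An *$n$-block map* is a family on $\mathbb R^d$ that changes only a fixed set of at most $n$ coordinates. We call it *elementary* if $n=1$. To simulate block maps by affine couplings we need a factorization of matrix-valued functions.

**Lemma 3.5.** *Let $n\ge3$. Every continuous $M:[0,1]^N\to SO(n)$ is a product of at most $C(1+N/n)$ continuous maps $Q_i:[0,1]^N\to SO(n)$ with $\|Q_i-I\|_{\rm op}\le1/2$.*

**Proposition 3.6.** *Let $p\le d$. Set $n=1$ if $3\le d<100$, and $n=\lfloor d/4\rfloor$ if $d\ge100$. Every $n$-block map with $p$ parameters lies in $\mathcal A_C$.*

## 4 Tubes, Skeleta, Arcs

It remains to factor a family with few parameters into a bounded number of block maps.

**Tubes.** Write $x=(b,t)\in\mathbb R^{d-1}\times\mathbb R$. Given an interval $J$, the *tube* over a set $X\subset\mathbb R^{d-1}\times\mathbb R^p$ is $\widehat X=\{(b,t,c):(b,c)\in X,\ t\in J\}$. Factorizations on separate tubes can be combined even when they are unrelated on the overlaps.

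**Lemma 4.1.** *Let $f$ be a family on $\mathbb R^d$, and let $K\times O\subset\mathbb R^d\times\mathbb R^p$ be compact. There are a family $g$ and a compact box $B\times J\subset\mathbb R^{d-1}\times\mathbb R$ with the following property. Suppose the interiors of compact sets $X_1,\dots,X_r$ cover $B\times O$, and $g$ agrees on each $\widehat X_j$ with a composition of $m$ $n$-block maps. Then $f$ agrees on $K\times O$ with a composition of $r(2m+1)+1$ $n$-block maps. If $f$ preserves $x_1$, then $g$ can be chosen to preserve $x_1$.*

**Skeleta.** In high dimension, an absolute number of tubes suffices. Each one shrinks onto a polyhedron whose dimension is a small fraction of $d$, and there general position applies.

**Proposition 4.2.** *Let $d\ge100$. On every compact set, a family on $\mathbb R^d$ with $\lfloor d/100\rfloor$ parameters agrees with a composition of at most $C$ $\lfloor d/4\rfloor$-block maps.*

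**Arcs.** In low dimension, we shrink the tubes onto arcs and straighten the arcs.

**Proposition 4.3.** *Let $d\ge3$. On every compact set, an orientation-preserving diffeomorphism of $\mathbb R^d$ agrees with a composition of at most $C_d$ elementary maps, where $C_d$ depends only on $d$.*

*Proof of Theorem 3.1.* The lower bound follows from Theorem 2.3. For $d\ge100$, Propositions 4.2 and 3.6 give $D(d,q)\le C$ with $q=\lfloor d/100\rfloor\ge d/200$, and we apply the first inequality of Proposition 3.4. For $3\le d<100$, Propositions 4.3 and 3.6 give $D(d,0)\le C$, and we apply the second. ∎

## 5 Discussion

**Related work.** The closest results are the universality theorems in [10, 15, 19], whose depth depends on the target. For spline couplings, a common depth over a class with prescribed regularity bounds is obtained in [22], and it depends on those bounds. Koehler et al. [12] prove constant-depth results for distributions and for linear maps, and Draxler et al. [7] study distributional universality with well-conditioned blocks. Kong and Chaudhuri [14] give depth lower bounds for local planar and Householder flows. Geshkovski and Ruiz-Balet [9] construct continuous-time flows for conditional sampling, with error measured in integral norms.

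Our lower bound has a linear precursor in operator algebras. Phillips [18] showed that the number of exponentials needed to factor a matrix-valued function can grow without bound with the dimension of its domain. The cycle (3) is of the type introduced by Bott and Samelson [3]. Theorem 2.4 is a standard winding argument in the spirit of [8].

The upper bound uses several classical devices. These are Kolmogorov's shifted grids [13], the displacement trick for diffeomorphism groups [4, 20], Klee's method of moving a set by shears [11], and Bott's index estimates for geodesics [2]. Vaserstein [21] proved that null-homotopic matrix functions have boundedly many elementary factors. Lemma 3.5 supplies the dependence on $N/n$ that we need. Factoring near-identity maps one coordinate at a time appears in [19]. The rescaling in Proposition 3.6 adapts the padded and small-scale constructions of [12, 15].

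**Conclusion.** For $d\ge3$, the depth of a universal conditional flow is governed by the ratio of context dimension to data dimension. The constant in our upper bound is large, and we do not control the size of the conditioners or the conditioning of the layers. The lower bound concerns the worst-case error of the map, without padding. It does not restrict density estimation, since the rotations (1) preserve the standard Gaussian.

---

**Supplement.** Section A.1 sets up the common tools. Sections A.2–A.4 prove the results of Section 3, and Sections A.5–A.7 prove those of Section 4. Juxtaposition denotes composition, and "near $\Gamma$" means on a neighborhood of $\Gamma$.

## A Detailed proofs

### A.1 Common tools

**Isotopy extension.** Consider a smooth isotopy of embeddings of an open set or a compact arc, starting at the inclusion. On any compact part of its domain, the final embedding agrees with a global diffeomorphism. One obtains it by extending the velocity field with compact support and integrating. Coordinates and parameters left unchanged by the isotopy are left unchanged by the extension.

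**Displacement.** A family $h$ on $\mathbb R^n$ is isotopic to the identity, smoothly in the parameter. First contract the parameter to $0$, then linearize $h_0$ by rescaling, then use that $GL_n^+$ is connected. Given a compact set $K\times O$, cutting off the velocity field gives a family $g$ that equals $h$ on $K\times O$ and is the identity outside a ball. Let $\tau^s(x)=x+sLe_n$, with $L$ so large that $\tau^1(K)$ misses this ball. Then
$$h_o=g_o\,\tau^{-1}g_o^{-1}\,\tau^1\quad\text{on }K,\text{ for }o\in O.\tag{5}$$

**Grids.** Fix a mesh $\delta>0$ and $r$ colors. The *walls* of color $j\in[r]$ are the closed intervals of radius $\delta/(3r)$ centered at $\delta(j/r+\mathbb Z)$. Walls of different colors are disjoint. The *cells* of color $j$ are the closures of the gaps between its walls.

Let $\rho_{j,0}$ be a smooth nondecreasing function that sends each cell to its midpoint, and put $\rho_{j,\lambda}=\lambda\,\mathrm{id}+(1-\lambda)\rho_{j,0}$ for $\lambda\in[0,1]$. This function moves points by at most $\delta$, is a homothety of ratio $\lambda$ on each cell, and is a diffeomorphism for $\lambda>0$. It acts on vectors coordinatewise.

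For an integer $\nu\ge0$, let $U_j\subset\mathbb R^N$ be the open set of points with at most $\nu$ coordinates in walls of color $j$. Then:

- **(G1)** Each point lies outside $U_j$ for at most $N/(\nu+1)$ colors.
- **(G2)** $\rho_{j,0}(U_j)$ lies in the $\nu$-skeleton $\Sigma_j$ of a cubical grid.

For $\nu=0$, the set $U_j$ is a union of open cubes with disjoint closures.

**Lemma A.1.** *Let $h$ be a smooth real function near a compact set $\Gamma\subset\mathbb R^d\times\mathbb R^p$. Suppose $\partial_ih>0$ on $\Gamma$, and $h$ is strictly increasing on the intersection of $\Gamma$ with every line parallel to $e_i$. Then $x_i\mapsto h$ agrees near $\Gamma$ with a compactly supported elementary map.*

*Proof.* Write $t=x_i$, and let $b$ collect all other variables. Fix $b$. By compactness, $h(b,\cdot)$ is increasing with positive derivative on a finite union of intervals containing the slice $\Gamma_b$ in its interior. So it agrees near $\Gamma_b$ with a smooth $H:\mathbb R\to\mathbb R$ such that $H'>0$ and $H(t)=t$ for large $|t|$.

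Let $\zeta$ be a cutoff equal to $1$ near $\Gamma_b$ and supported where $H=h(b,\cdot)$. For $b'$ near $b$, the function $H+\zeta\,(h(b',\cdot)-h(b,\cdot))$ has the same three properties for the slice $\Gamma_{b'}$. These properties survive convex combinations. We glue with a partition of unity in $b$, using $H(t)=t$ away from the projection of $\Gamma$. ∎

**Lemma A.2.** *Let $\phi$ be smooth near a compact set $\Gamma$, and let the leading principal minors of $D_x\phi$ be positive on $\Gamma$. Assume that $\phi$ fixes $\Gamma$ pointwise, or that the variables it leaves unchanged, including the context, separate the points of $\Gamma$. Then $\phi=E_d\cdots E_1$ near $\Gamma$, where $E_i$ is elementary and changes only $x_i$. If $\phi$ preserves $x_i$, we may take $E_i=\mathrm{id}$.*

*Proof.* Let $\phi^{(i)}=(\phi_1,\dots,\phi_i,x_{i+1},\dots,x_d)$. At fixed context it is injective on $\Gamma$ and has positive Jacobian there, so it is an embedding near $\Gamma$. The map $\phi^{(i)}(\phi^{(i-1)})^{-1}$ changes only $x_i$, and its derivative in $x_i$ is a ratio of leading minors. Either assumption gives the ordering hypothesis of Lemma A.1. ∎

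For linear $\phi$, these factors are linear and the identity holds globally. A matrix with positive definite symmetric part has positive leading minors. Every matrix in $GL_d^+$ is a product of four such matrices, by the polar decomposition and a cube root of the rotation. It is therefore a product of $4d$ elementary maps. For $d\ge100$, these group into at most $20$ $\lfloor d/4\rfloor$-block maps.

### A.2 Compressing the context

*Proof of Lemma 3.3.* Fix a compact set $K\times O$ and take $g,\tau$ from (5). Use grids in $\mathbb R^N$ with $\nu=\lfloor(q-1)/2\rfloor$ and $r=\lfloor N/(\nu+1)\rfloor+1$. By (G1) the sets $U_j$ cover $\mathbb R^N$. Let $\chi_j$ be a subordinate partition of unity. Since $\tau^{-1}=\prod_j\tau^{-\chi_j(o)}$, uniform continuity shows that
$$\Big[\prod_{j=1}^r g_{\rho_{j,0}(o)}\,\tau^{-\chi_j(o)}\,g_{\rho_{j,0}(o)}^{-1}\Big]\tau^1\longrightarrow h_o\tag{6}$$
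uniformly on $K\times O$ as $\delta\to0$.

Fix $\delta$. The differences between points of two faces of $\Sigma_j$ span at most $2\nu+1\le q$ dimensions. Hence almost every $q\times N$ matrix $\Pi_j$ is injective on $\Sigma_j$. Multiplying on the left by an invertible matrix, we may assume $\Pi_j=[\,I_q\ \Lambda_j\,]$. By Tietze extension and smoothing, there is a smooth $\iota_j:\mathbb R^q\to\mathbb R^N$ with $\iota_j\Pi_j$ arbitrarily close to the identity on $\Sigma_j\cap\rho_{j,0}(O)$.

Put $g^j_w=g_{\iota_j(w)}$, and replace $g_{\rho_{j,0}(o)}$ in (6) by $g^j_{\Pi_j\rho_{j,0}(o)}$. Where $\chi_j(o)>0$, the change is small by (G2). Where $\chi_j(o)=0$, the $j$th factor remains the identity. Finally, replace $\rho_{j,0}$ by $\rho_{j,\lambda}$ with $\lambda>0$ small. ∎

*Proof of Proposition 3.4.* If $p<q$, then $D(d,p)\le D(d,q)$. Otherwise apply Lemma 3.3 with $o=c$. Each translation in (4) is one layer, and conditioners can compute $w_j(c)$. This proves the first inequality.

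For the second, use (6) with $\nu=0$ and $r=p+1$. On each of the finitely many cubes of $U_j$ that meet $O$, the map $g_{\rho_{j,0}(c)}$ is a single diffeomorphism. Approximate it by $D(d,0)$ layers. The inverses then converge too, since inversion of homeomorphisms of $\mathbb R^d$ is continuous for locally uniform convergence.

After inserting identity layers, all cubes use one sequence of at most $2^dD(d,0)$ masks. The cubes have disjoint closures, so their conditioners extend to continuous functions of $(x,c)$. Use the resulting flow and its exact inverse in the $j$th factor of (6). Outside the cubes they cancel, because $\chi_j=0$ there. ∎

### A.3 Proof of Lemma 3.5

We use the fundamental theorem of Morse theory in the following form; see [17, §§15–17], and [5, 16] for Finsler metrics. Let $\Omega$ be the space of $H^1$ paths on $[0,1]$ between two non-conjugate points of a compact Finsler manifold. Let $\ell$ be the $L^2$ norm of the speed, and let $a$ be a noncritical value. Up to homotopy, $\Omega$ is obtained from $\{\ell\le a\}$ by attaching one cell for each geodesic longer than $a$. The dimension of the cell is the number of conjugate points along the geodesic, counted with multiplicity.

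*Long geodesics have large index.* On $\mathfrak{so}(n)$ set $\|X\|_*^2=\|X\|_{2s}^2+n^{-1}\|X\|_2^2$, with Schatten norms and an integer $s\ge\log_2n$. Away from $0$, this function is smooth with positive definite Hessian. It is invariant under conjugation, and $\|X\|_{\rm op}\le\|X\|_*\le2\|X\|_{\rm op}$. It thus defines a bi-invariant Finsler metric on $SO(n)$.

By invariance, the gradient of $\|X\|_*^2$ commutes with $X$. The Euler equation then shows that the geodesics from $I$ are the curves $\exp(tX)$. Their conjugate points are the critical points of $\exp$. Each pair of eigenvalues $\pm\mathrm i\alpha$ of $\operatorname{ad}X$, with $\alpha>0$, contributes multiplicity two whenever $t\alpha$ is a positive multiple of $2\pi$.

Let $\theta_1\ge\theta_2\ge\dots\ge0$ be the rotation angles of $X$, so that $\theta_1=\|X\|_{\rm op}$. The values $\alpha$ include $\theta_1+\theta_j$ for $j\ge2$, and $\theta_1$ if $n$ is odd. The index is therefore at least $(n-2)(\theta_1/(2\pi)-1)$. Consequently the pair $(\Omega,\{\ell\le a\})$ is $N$-connected for every noncritical
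$$a\ge a_0:=4\pi\big(1+N/(n-2)\big).$$

*Shortening a family of paths.* The endpoint map on paths from $I$ is a fiber bundle, and the cube is contractible. So there is a continuous choice of paths $\gamma_o$ from $I$ to $M(o)$.

Put $\eta=1/(3N+3)$. Triangulate the cube so finely that, on each simplex, some $Q$ not conjugate to $I$ satisfies $Q=\exp(Z(o))M(o)$ with $Z$ continuous and $\|Z(o)\|_*\le\eta$. Multiplying paths by $\exp(tZ(o))$ trivializes the bundle over the simplex and changes $\ell$ by at most $\eta$.

Suppose $\ell(\gamma_o)\le a_0+3j\eta$ on the $(j-1)$-skeleton, with $0\le j\le N$. On each $j$-simplex, trivialize and use $N$-connectedness to deform the paths, relative to the boundary, into $\{\ell\le a_0+(3j+2)\eta\}$. Undo the trivialization and extend the homotopy over the cube. By induction we reach $\ell(\gamma_o)\le a_0+1$ everywhere.

Finally, cut each $\gamma_o$ into $\lceil2(a_0+2)\rceil$ pieces with equal increments of time plus length. The cut points depend continuously on $o$, and each piece has length at most $1/2$. The quotients of successive cut points are the $Q_i$. ∎

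### A.4 Proof of Proposition 3.6

Let $u\in\mathbb R^n$ contain the coordinates that change. Split the others as $(w,v,v')$ with $v,v'\in\mathbb R^n$, omitting $v'$ if $n=1$. Then $w$ has at least $d/4$ coordinates.

*Step 1: maps $u\mapsto h_w(u)$ that ignore $v,v',c$.* Apply the two couplings
$$v\mapsto V=\varepsilon v+h_w(u),\qquad u\mapsto U=\big(u-h_w^{-1}(V)\big)/\varepsilon,$$
followed by $(U,V)\mapsto(V,-U)$, which takes three additive couplings. As $\varepsilon\to0$, the result converges locally uniformly to $(h_w(u),Dh_w(u)^{-1}v)$. It remains to multiply $v$ by a matrix in $GL_n^+$ that depends continuously on the current $(u,w)$. We may assume that $(u,w)$ lies in a large cube. If $n=1$, this is one coupling.

If $n=\lfloor d/4\rfloor$, the polar decomposition and Lemma 3.5 write the matrix as a product of at most $C$ matrices with positive leading minors. Each is a product of two triangular matrices with positive diagonals. Such a triangular matrix equals $D_1PD_0P^{-1}$, where $D_0=\operatorname{diag}(1,\dots,n)$, $D_1$ is positive diagonal, and $P$ is unipotent triangular. All factors depend continuously on $(u,w)$.

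A positive diagonal matrix is one coupling. On $(v,v')$ we have
$$PD_0P^{-1}\oplus I=(P\oplus P^{-1})(D_0\oplus I)(P\oplus P^{-1})^{-1}.$$
Whitehead's identity writes $P\oplus P^{-1}=\omega(P)\,\omega(-I)$, where
$$\omega(P)=\begin{pmatrix}I&P\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-P^{-1}&I\end{pmatrix}\begin{pmatrix}I&P\\0&I\end{pmatrix}.$$
These are six additive couplings. Hence the map lies in $\mathcal A_C$. Applying this to a bounded number of blocks shows that every coordinatewise increasing diffeomorphism of $\mathbb R^d$ also lies in $\mathcal A_C$.

*Step 2: general block maps.* Apply Lemma 3.3 with $o=(w,v,v',c)$ and $q=\dim w$. Since $\dim o\le2d$, we have $r\le17$. The translations in (4) are additive couplings. Let
$$H:(u,w,v,v')\mapsto\big(u,\ w_j(o),\ \rho_j(v),\ \rho_j(v')\big).$$
This is a coordinatewise diffeomorphism followed by an additive coupling, so $H^{\pm1}\in\mathcal A_C$. The map $u\mapsto g^j_{w_j(o)}(u)$ equals $H^{-1}\circ(u\mapsto g^j_w(u))\circ H$, and Step 1 applies to the middle factor and its inverse. Thus every map (4) lies in $\mathcal A_C$, and so does their limit. ∎

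### A.5 Proof of Lemma 4.1

Take $g,\tau$ from (5) for $h=f$. If $f$ preserves $x_1$, treat $x_1$ as a parameter in that construction. Let $P^s$ be the flow of a compactly supported field parallel to $e_d$ that equals $-Le_d$ on a ball containing $K\cup\tau^1(K)$. Let $B\times J$ contain its support. Then $f=gP^1g^{-1}\tau^1$ on $K\times O$.

Choose smooth functions $\chi_j(b,c)$, supported in $X_j$, that sum to $1$ on $B\times O$. The maps $P_j=P^{\chi_j(b,c)}$ are elementary and supported in $\widehat X_j$, and their product is $P^1$ for $c\in O$. If a composition $G_j$ of block maps equals $g$ on $\widehat X_j$, then $gP_jg^{-1}=G_jP_jG_j^{-1}$ everywhere. Hence $f=\big[\prod_jG_jP_jG_j^{-1}\big]\tau^1$ on $K\times O$. ∎

### A.6 Proof of Proposition 4.2

Put $q=\lfloor d/100\rfloor$ and $a=2q+3$. Partition $[d]$ into nonempty sets $A_0,\dots,A_m$ with $|A_0|=a$, $|A_l|\le a$, and $m\le50$. In this section, block map means $\lfloor d/4\rfloor$-block map. Note that $2a\le d/10$.

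All general position claims follow from one fact: a countable union of submanifolds whose dimension is less than that of a parameter space projects to a null set in that space.

**Lemma A.3.** *Let $g$ be a family with $q$ parameters, and let $\Gamma\subset\mathbb R^d\times\mathbb R^q$ be a compact polyhedron of dimension at most $2q+1$. Near $\Gamma$, the family $g$ agrees with a composition of at most $C$ block maps.*

*Proof.* For $\Lambda,\Lambda'\in GL_d^+$, set $u^0=\Lambda'x$ and $u^m=\Lambda g_c(x)$. Let $\Phi^l(x,c)\in\mathbb R^{d-a}$ consist of the blocks $A_1,\dots,A_l$ of $u^m$ and the blocks $A_{l+1},\dots,A_m$ of $u^0$. For generic $\Lambda,\Lambda'$, the following hold for every $l$.

1. The matrix $D_x\Phi^l$ has full rank on $\Gamma$. Indeed, it is a surjective linear function of $(\Lambda,\Lambda')$, and rank deficiency has codimension $a+1>\dim\Gamma$.
2. The context and the coordinates shared by $\Phi^{l-1}$ and $\Phi^l$ separate the points of $\Gamma$. Indeed, for two distinct points with the same context, equality imposes at least $d-2a>2\dim\Gamma$ independent linear conditions on $(\Lambda,\Lambda')$.

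For $0<l<m$, we complete $\Phi^l$ to a coordinate system. The space of full-rank $(d-a)\times d$ matrices is $(a-1)$-connected, so $D_x\Phi^l|_\Gamma$ is null-homotopic in it. By homotopy lifting, we can insert $a$ rows $Z$, in the positions $A_0$, to obtain a null-homotopic map $\Gamma\to GL_d^+$. By item 2, $Z$ is uniformly approximated on $\Gamma$ by $\widetilde Z(\Phi^l,c)$ with $\widetilde Z$ smooth.

Let $u^l$ be $\Phi^l$ together with the $A_0$-block $\widetilde Z(\Phi^l,c)\,x$. The derivative of this block is $\widetilde Z$ plus a left multiple of $D_x\Phi^l$. So $D_xu^l:\Gamma\to GL_d^+$ is still null-homotopic. The same holds for $l=0$ and $l=m$, where the derivative extends to all of $\mathbb R^d\times\mathbb R^q$. Each $(u^l,c)$ is injective on $\Gamma$, and hence an embedding near $\Gamma$.

The transition $\phi=u^l(u^{l-1})^{-1}$ changes only the $n'$ coordinates in $A_0\cup A_l$. Let $M$ be its Jacobian in these coordinates along $\Gamma$. Then $M\oplus I$ is null-homotopic in $GL_d^+$. The inclusion $GL_{n'}^+\subset GL_d^+$ is $(n'-1)$-connected and $\dim\Gamma\le n'-2$, so $M$ is null-homotopic in $GL_{n'}^+$.

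By item 2, $M$ is a continuous function of the unchanged variables, defined on a compact set. Being null-homotopic, it extends to all their values. Let $\widetilde M$ be a smooth $GL_{n'}^+$-valued approximation of the extension. Lemma A.2 applies to $\widetilde M^{-1}\phi$, whose block Jacobian is close to $I$. Thus $\phi$ agrees near $u^{l-1}(\Gamma)$ with one block map. Composing the $m$ transitions with the two linear maps proves the lemma. ∎

Now take $g,B,J$ from Lemma 4.1.

*Step 1: choosing the tubes.* Partition the coordinates of $b$ into at most $200$ groups $I$ of size at most $q$. Use $r=202$ colors. For color $j$, choose $\Lambda_j\in GL_d^+$ and use the coordinates $y=\Lambda_jg_c(x)$. Call $(b,c)$ *good* for $j$ if $\partial x_I/\partial y_{A_0}$ is surjective at $(b,t,c)$ for all groups $I$ and all $t\in J$. This is an open condition.

The matrix $\partial x_I/\partial y_{A_0}$ depends submersively on $\Lambda_j$, and failure of surjectivity has codimension at least $q+4$. Failure for $102$ colors at one point $(b,c)$ therefore imposes at least $102(q+4)$ conditions. The variables $(b,c,t_1,\dots,t_{102})$ number only $d+q+101$, which is smaller. For generic $\Lambda_j$, every point is thus good for at least $101$ colors.

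By compactness, there are compact sets $Y_j$ of points good for $j$ such that each point of $B\times O$ is interior to at least $101$ of them. Use grids in $\mathbb R^{d-1}$ with $\nu=q$. By (G1), a point misses $U_j$ for fewer than $100$ colors. So for every mesh $\delta$ there are compact sets $X_j\subset Y_j\cap(U_j\times\mathbb R^q)$ whose interiors cover $B\times O$.

Fix $j$ and absorb $\Lambda_j$ into $g$. Write $\rho_\lambda$ for $\rho_{j,\lambda}$ acting on $b$, and $\rho_\lambda^I$ for its action on the group $I$ alone.

*Step 2: shrinking in the coordinates $y$.* Let $Y$ be a compact neighborhood of $g(\widehat Y_j)$ on which the surjectivity conditions hold. We carry the context along as a passive parameter. We claim that, for small $\delta$ and every $\lambda\in(0,1]$, the map $g\rho^I_\lambda g^{-1}$ agrees on $Y$ with a composition of $m+2$ block maps.

For $y$ near $Y$ and small $\xi\in\mathbb R^I$, put $\Psi^{m+1}(y,\xi)=g(g^{-1}(y)+\xi)$. For $0\le l\le m$, define $\Psi^l(y,\xi)$ as follows. Its blocks $A_1,\dots,A_l$ are those of $\Psi^{m+1}(y,\xi)$, and its blocks $A_{l+1},\dots,A_m$ are those of $y$. Its block $A_0$ is $y_{A_0}+V(y)\mu$, where $V$ is a smooth right inverse of $\partial x_I/\partial y_{A_0}$ and $\mu\in\mathbb R^I$ is the small solution of
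$$x_I\big(\Psi^l(y,\xi)\big)=x_I(y)+\xi.$$
The implicit function theorem gives a smooth solution on a fixed neighborhood of $Y$. Since $\Psi^l(y,0)=y$, each $\Psi^l(\cdot,\xi)$ is an embedding for small $\xi$. Define
$$\sigma^l_\lambda(y)=\Psi^l\big(y,\ \rho^I_\lambda(x_I(y))-x_I(y)\big).$$

Then $x_I\circ\sigma^l_\lambda=\rho^I_\lambda\circ x_I$. From $\sigma^l_\lambda(y)$ we can smoothly recover $x_I(y)$, then $\xi$, then $y$. So $\sigma^l_\lambda$ is an embedding for every $\lambda>0$. Its displacement tends to $0$ with $\delta$, uniformly in $\lambda$. By Brouwer's theorem, its image contains a fixed neighborhood of $Y$ once $\delta$ is small.

In the sequence $\mathrm{id},\sigma^0_\lambda,\dots,\sigma^{m+1}_\lambda=g\rho^I_\lambda g^{-1}$, consecutive maps differ only in $A_0$ and at most one other block. Each quotient of consecutive maps therefore changes only those blocks. It is defined on a fixed neighborhood of $Y$ and equals the identity at $\lambda=1$. Isotopy extension in $\lambda$ turns it into a block map on a smaller fixed neighborhood. For small $\delta$ this neighborhood contains every $\sigma^l_\lambda(Y)$, which proves the claim.

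Fix $\delta$ so small that, for every color, the claim holds and the successive images of $g(\widehat Y_j)$ under the maps $g\rho_\lambda^Ig^{-1}$ stay in $Y$. Then $g\rho_\lambda g^{-1}$ agrees on $g(\widehat X_j)$ with a composition $H_\lambda$ of at most $C$ block maps.

*Step 3: conclusion.* By (G2), $\rho_0(\widehat X_j)$ lies in a compact polyhedron $\Gamma\subset\Sigma_j\times J\times\mathbb R^q$ of dimension at most $2q+1$. Lemma A.3 gives a composition $G$ of at most $C$ block maps that equals $g$ near $\Gamma$. For small $\lambda$, this neighborhood contains $\rho_\lambda(\widehat X_j)$. Hence $g=H_\lambda^{-1}G\rho_\lambda$ on $\widehat X_j$. The map $\rho_\lambda$ is a composition of five block maps, so Lemma 4.1 applies. ∎

### A.7 Proof of Proposition 4.3

Here $p=0$. Call a map *shallow* on a set if it agrees there with a composition of elementary maps whose number is bounded in terms of $d$ alone. Orientation-preserving affine maps are shallow. By Lemma A.2, so is every orientation-preserving diffeomorphism near any single point.

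*Step 1: maps that fix segments.* Let $\Gamma$ be a finite union of compact intervals on the $t$-axis. We show that an orientation-preserving embedding $\phi$ that fixes $\Gamma$ pointwise is shallow near $\Gamma$.

Along $\Gamma$, the derivative $D\phi$ is block triangular with diagonal blocks $M(t)\in GL^+_{d-1}$ and $1$. Call $M$ the normal derivative. Extend it across the gaps of $\Gamma$, and let $Q(t)$ be the rotation in its polar decomposition. It suffices to find shallow maps that fix $\Gamma$ and have normal derivative arbitrarily close to $Q$. After removing such a map, the normal derivative is close to a positive definite matrix, and Lemma A.2 applies.

For $d\ge4$, apply Lemma 3.5 with $N=1$ and smooth the factors. Each map $(b,t)\mapsto(Q_i(t)b,t)$ satisfies Lemma A.2.

For $d=3$, write $b\in\mathbb C$ and $Q(t)=\exp(\mathrm i\theta(t))$. Put $y(t)=\exp(\mu t-\mathrm i\theta(t)/2)$ with $\mu>0$, and let $T$ be smooth on $\mathbb C$ and equal to $\mu^{-1}\log|b|$ near this arc. Apply in order
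$$b\mapsto b+y(t),\qquad t\mapsto t-2T(b),\qquad b\mapsto b-y(-t),\qquad(b,t)\mapsto(-\bar b,-t).$$
The composition is shallow and fixes $\Gamma$. The first three maps send a normal vector $v$ to
$$v-2\mu^{-1}\operatorname{Re}(v/y)\,y'=-\bar v\exp(-\mathrm i\theta)+O(|v|/\mu).$$
After the fourth, the normal derivative tends to $Q$ uniformly as $\mu\to\infty$.

*Step 2: shrinking tubes.* Take $g,B,J$ from Lemma 4.1, and assume
$$g\text{ is shallow near every finite union of segments }\{b\}\times J.\tag{7}$$
We show that $f$ is then shallow on $K$.

In the target, take grids with $\nu=0$ and $d+1$ colors, and call their open sets $V_i$. They cover $\mathbb R^d$. Choose the mesh so that $g^{-1}$ is shallow near the closure of every cube that meets a fixed compact neighborhood of $g(B\times J)$, and discard the other cubes.

Let $S$ be the flow, for any time, of a field parallel to a coordinate axis and compactly supported in one set $g^{-1}(V_i)$. We claim that $gSg^{-1}$ is shallow on $\mathbb R^d$. Write $S=\prod_QS_Q$ over the cubes $Q$ of $V_i$, with $S_Q$ supported in $g^{-1}(Q)$. By Lemma A.1, $g^{-1}$ agrees on $Q$ with a bounded product $H_Q$ of compactly supported elementary maps. So $gS_Qg^{-1}=H_Q^{-1}S_QH_Q$ is such a product too. Inserting identities, we may use one sequence of directions for all $Q$.

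Conjugating $gS_Qg^{-1}$ by the grid map $\rho_{i,\lambda}$ is the same as conjugating it by the homothety of ratio $\lambda$ about the center of $Q$. For small $\lambda$, the homothety moves the supports of all its factors into $Q$. Factors from different cubes then commute, and those in the same position merge into one elementary map. Since $\rho_{i,\lambda}$ is shallow, the claim follows.

Now take grids in $\mathbb R^{d-1}$ with $\nu=0$ and $d$ colors. Let $X_j$ be the union of the closed cubes $\Delta$ of color $j$ that meet $B$. Enlarge them slightly to disjoint closed cubes $\Delta^+$. If the mesh is small, each slice $\Delta^+\times\{t\}$ with $t\in J$ lies in some $g^{-1}(V_i)$. So for each $\Delta$ there are smooth compactly supported $a_i(t)\ge0$ with $\sum_ia_i\ge1$ on $J$ and $\Delta^+\times\operatorname{supp}a_i\subset g^{-1}(V_i)$.

Let $\zeta$ be a cutoff equal to $1$ on $\Delta$ and supported in $\Delta^+$, and let $b^\Delta$ be the center of $\Delta$. For each $i$ and each $l<d$, sum the fields $-a_i(t)\zeta(b)(b_l-b^\Delta_l)e_l$ over $\Delta$ and flow for time $s$. Let $S$ be the product of these $(d+1)(d-1)$ elementary maps. It contracts each $\Delta\times J$ toward its axis by a factor of at least $\exp(s)$, and $gSg^{-1}$ is shallow by the claim. For large $s$, (7) shows that $g=(gSg^{-1})^{-1}gS$ is shallow on $\widehat X_j$. Lemma 4.1 now applies.

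*Step 3: straightening arcs.* It remains to prove (7). Two shears, $t\mapsto t+\alpha(b)$ and $b\mapsto b-\beta(t)$, move the segments to disjoint intervals of the $t$-axis, in any order we like. Their images under $g$ form an embedded curve $\gamma(t)$, parametrized by these intervals. By Step 1, it suffices to show that $\gamma$ is *straight*, meaning that some shallow map sends $(0,t)$ to $\gamma(t)$.

Write $\gamma=(y,z)$, where the height $z$ is one coordinate. Rotations are shallow, so any coordinate may serve. We use the following *height change*. Suppose that $y$ is an immersion, that $(y,z)$ and $(y,\tilde z)$ are embedded, and that $z$ and $\tilde z$ order the branches in the same way at every multiple point of $y$. Then one elementary map sends $(y,z)$ to $(y,\tilde z)$. Indeed, the strip $(y(t),z(t)+s)$ is embedded for small $|s|$. Extend the function $\tilde z(t)+s$ from this strip to a neighborhood of the curve, and apply Lemma A.1.

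The curve $(y(t),t)$ is straight, by a shear. So $\gamma$ is straight whenever $y$ is an embedding. For $d\ge4$ this holds after a generic rotation, since the secant and tangent directions form a null set in $S^{d-1}$. This proves the proposition for $d\ge4$.

*Step 4: dimension three.* Take $x_1$ as the height, and suppose first that $f$ preserves it. Then so does $g$, and every component of $\gamma$ is horizontal. Order the intervals by height. A height change sends $(y(t),t)$ to $\gamma$, so (7) holds. Therefore height-preserving, orientation-preserving diffeomorphisms of $\mathbb R^3$ are shallow on compact sets.

For general $f$, join the components of $\gamma$ into one embedded arc. After a generic rotation, $y$ is an immersion whose double points involve only finitely many parameters $s_1<\dots<s_k$, all interior. If there are none, we are done. Otherwise choose $t_0<s_1<t_1<\dots<s_k<t_k$, where $[t_0,t_k]$ is the domain of the arc. By a height change that keeps the values $z(s_i)$, we may assume
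$$z(t_i)=(-1)^i(L+k-i)$$
for a large $L$, with $z'=0$ only at $t_1,\dots,t_{k-1}$. The height thus oscillates with decreasing amplitude. The curve $\gamma_*(t)=((t,0),z(t))$ is straight by Step 3. It suffices to carry $\gamma$ to $\gamma_*$ by one height-preserving, orientation-preserving diffeomorphism, which we build by induction.

A horizontal translation depending on the height makes the curves agree near $t_0$. Suppose they agree on $[t_0,a]$ with $t_{i-1}<a<t_i$, and choose $a'\in(t_{i-1},a)$. The interval $H=z([a',t_i])$ lies in the interior of the height range of each earlier piece $[t_{l-1},t_l]$, $l<i$. Over $H$ these pieces are disjoint graphs. Isotopy extension in the plane, with height as time, gives height-preserving coordinates in which they are vertical over $H$.

In these coordinates, and for small $\eta$, the horizontal parts of the two curves on $[a',t_i+\eta]$ are paths in the plane minus $i-1$ points. They coincide near $a'$. Retracting each path along itself into this common part gives a smooth homotopy $y_s$ between them in the punctured plane, fixed near $a'$.

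If $i=k$, take $\eta=0$. If $i<k$, the velocity $y_s'(t_i)$ is nonzero at both ends of the homotopy. A small perturbation near $t_i$ makes it nonzero for all $s$, since a generic planar path avoids the origin.

After decreasing $\eta$, all the resulting curves on $[t_0,t_i+\eta]$ are embedded. The moving part avoids the earlier pieces because it avoids the punctures. It avoids the part over $[t_{i-1},a')$, whose heights lie outside $H$. Its own heights repeat only near $t_i$, where $y_s$ is injective.

This isotopy is horizontal, so it extends to a height-preserving diffeomorphism. The curves now agree on $[t_0,t_i+\eta]$, which completes the induction. The product of all these diffeomorphisms preserves height and orientation, so it is shallow on the arc, whatever the value of $k$. Hence (7) holds for $d=3$. ∎
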